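# A Simple Approximation Algorithm for Minimum Cost Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a directed network with $n$ nodes, $m$ edges, no parallel edges and nonnegative costs, together with $k$ demands and a budget $B$ within which all of them can be routed. Kamath, Palmon, and Plotkin showed how to route a $(1-\epsilon)$-fraction of every demand at cost at most $(1+\delta)B$, deterministically, in $O^*(\epsilon^{-3}\delta^{-3}kmn^2)$ time.

We give a short, self-contained proof of their theorem. Our algorithm stays within the budget $B$ and uses $O(\epsilon^{-2}kmn^2)$ arithmetic operations. It routes all commodities on shortest paths a fixed number of times and returns a scaled average. There are no step sizes, phases, exponentials or logarithms. The analysis consists of one invariant, a scalar form of the upper barrier of Batson, Spielman, and Srivastava.

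On a PRAM with $kn$ processors the same algorithm takes $O(\epsilon^{-2}mn\log(kn))$ time, which also recovers the parallel bound of Kamath, Palmon, and Plotkin.

## 1 Introduction

In the min-cost multicommodity flow problem, several commodities share the edges of one network. Each has to deliver a prescribed demand from its source to its sink, and together they must respect the edge capacities and a given budget $B$. Assuming that this is possible, an $(\epsilon,\delta)$-approximation is a flow that respects the capacities, delivers a $(1-\epsilon)$-fraction of every demand, and costs at most $(1+\delta)B$.

For networks with nonnegative costs and no parallel edges, Kamath, Palmon, and Plotkin [11, Theorem 5.5] proved that such a flow can be found deterministically in $O^*(\epsilon^{-3}\delta^{-3}kmn^2)$ time.¹ They also gave a parallel bound of $O^*(\epsilon^{-2}\delta^{-2}mn)$ time on $km$ processors. We prove both results by one short argument, under the same assumptions. The argument gives slightly more: the cost is at most $B$, the running times do not depend on $\delta$, and the sequential bound is $O(\epsilon^{-2}kmn^2)$. Our aim is a simple proof. Faster algorithms are known, for example those of Grigoriadis and Khachiyan [9] and Fleischer [6].

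The algorithm in [11] follows Awerbuch and Leighton [1] in relaxing flow conservation. Its analysis uses several potential functions, a rounding scheme, and an amortized count of updates. Shorter proofs come from relaxing the capacities and the budget instead. One gives each edge a length exponential in its congestion and routes along shortest paths, as in Plotkin, Shmoys, and Tardos [13] and Young [15].

The obstacle in that approach is known as *width*. A shortest path may use an edge whose capacity is tiny compared with the demand, and then a single routing ruins the potential. One remedy is to replace shortest paths by single-commodity min-cost flows [9]; see Kolmogorov [12] for a recent treatment. The simplest proofs that we know, by Garg and Könemann [8] and Young [16], keep shortest paths and vary the size of the augmentations. Besides the comparison of shortest paths with a feasible flow, they have three components:

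- a rule that cuts each augmentation down to a bottleneck;
- estimates of exponentials and logarithms, which turn the growth of the lengths into a bound on congestion;
- a separate count of the augmentations, since one of them may deliver very little flow.

Our proof keeps the comparison and needs none of these three components. We regard the edges and the budget as resources, each with a positive *slack*. We choose prices so that the remaining slack of any single resource costs more than $1$, while a shortest-path routing of almost the entire demand costs at most $1$. Such a routing cannot exhaust a resource, however small the capacities are. Every iteration can therefore ship the same amount, and the number of iterations is fixed in advance. All that has to be proved is that the sum of the reciprocal slacks does not increase.

This potential, with its moving barrier, and the form of the prices are taken from the work of Batson, Spielman, and Srivastava on spectral sparsification [2, Lemmas 3.3 and 3.5]. De Carli Silva, Harvey, and Sato [4] extended that work to matrices of arbitrary rank and related it to multiplicative weights. Our Lemma 3.2 is essentially the diagonal case of their upper barrier argument, and we prove it directly in a few lines. A single barrier with unweighted steps appears in Spielman and Srivastava [14]. Building a flow from zero and scaling it at the end goes back to [15]. Our contribution is the observation that a shortest-path routing of all the commodities is an admissible barrier step as it stands. Since every such step serves all demands equally, the lower barrier and the variable weights of [2, 4] are not needed.

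Barriers have been used for flows before. The flow deviation method of Fratta, Gerla, and Kleinrock [7] uses a rational barrier, and Bienstock and Raskina [3] showed that it yields an approximation scheme. Grigoriadis and Khachiyan [10] obtain width-independent bounds from a logarithmic barrier. These methods move an existing solution toward a new one by a step whose size has to be controlled.

Section 2 fixes the notation. Section 3 gives the algorithm and proves that it is correct. Section 4 bounds its sequential and parallel running time.

¹ As in [11], $O^*$ hides polylogarithmic factors. Throughout, $0<\epsilon,\delta\le 1$, and an arithmetic operation or comparison takes unit time.

## 2 Preliminaries and Definitions

The input is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, capacities $u(e)\ge 0$, costs $c(e)\ge 0$, a budget $B\ge 0$, and $k$ commodities. Commodity $i$ has source $s_i$, sink $t_i$ and demand $d_i\ge 0$. As in [11], there are no parallel edges, so $m\le n^2$.

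A *flow* $f$ consists of a nonnegative $s_i$–$t_i$ flow $f_i$ for each commodity $i$, conserved at all other nodes. We write $f(e)=\sum_i f_i(e)$. The flow *respects the capacities* if $f(e)\le u(e)$ for all $e$, and its *cost* is $\sum_e c(e)f(e)$. It is an *$(\epsilon,\delta)$-approximation* if it respects the capacities, costs at most $(1+\delta)B$, and ships at least $(1-\epsilon)d_i$ units of every commodity $i$. An $(\epsilon,0)$-approximation is thus an $(\epsilon,\delta)$-approximation for every $\delta$.

An instance is *feasible* if some flow $f^*$ respects the capacities, costs at most $B$, and ships $d_i$ units of every commodity $i$.

We delete edges of capacity zero and commodities of demand zero. If $B=0$, we also delete the edges of positive cost and set $B=1$; every remaining flow then has cost zero. Hence we may take the capacities, the demands and the budget to be positive.

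There are $m+1$ *resources* $r$: the edges, and the budget, which gets the index $0$. The *loads* of a flow $f$ are

$$
L_e(f)=\frac{f(e)}{u(e)}\quad (e\in E),\qquad\qquad L_0(f)=\frac1B\sum_{e\in E}c(e)f(e).
$$

Loads are nonnegative and linear in $f$. A flow respects the capacities and the budget exactly when all its loads are at most $1$.

## 3 Barrier algorithm

In this section we describe the algorithm and show that on a feasible instance it produces an $(\epsilon,0)$-approximation. Its parameters are

$$
\eta=\frac{\epsilon}{2},\qquad\qquad T=\left\lceil \frac{m+1}{\eta^2}\right\rceil .
$$

### 3.1 The Algorithm

The algorithm keeps a flow $f$ and a slack $x_r$ for each resource $r$. Initially $f=0$ and $x_r=\eta T$ for all $r$. The following iteration is executed $T$ times.

**Algorithm 1: (single iteration)**

1. Add $1$ to every slack $x_r$.

2. Compute $Q=\sum_r 1/x_r^2$ and give each resource $r$ the price
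$$
p_r=\frac1{x_r}+\frac1{Qx_r^2}. \tag{1}
$$

3. Give each edge $e$ the length $\ell(e)=p_e/u(e)+p_0\,c(e)/B$. Let $g$ be the flow that sends, for every $i$, exactly $(1-\eta)d_i$ units along one shortest path from $s_i$ to $t_i$.

4. Add $g$ to $f$, and subtract $L_r(g)$ from every slack $x_r$.

The output is the flow $f/\big((1+\eta)T\big)$.

The analysis uses the potential function

$$
\Phi=\sum_r\frac1{x_r}.
$$

The second term in (1) is the rate at which $\Phi$ grows when resource $r$ is consumed, normalized so that these terms sum to $1$. The first term adds only $\Phi$ to the sum of the prices, but it ensures that $p_rx_r>1$. This is what replaces a step-size rule.

### 3.2 Bounding the potential

We begin by checking that it is enough to keep the slacks positive.

**Lemma 3.1** If all slacks are positive after $T$ iterations, then the output is an $(\epsilon,0)$-approximation.

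*Proof:* After $T$ iterations we have $x_r=\eta T+T-L_r(f)$. Hence $L_r(f)<(1+\eta)T$, and every load of the output is below $1$. The amount of commodity $i$ shipped by the output is
$$
\frac{T(1-\eta)d_i}{(1+\eta)T}\ \ge\ (1-2\eta)d_i\ =\ (1-\epsilon)d_i. \qquad ∎
$$

Positivity is maintained together with a bound on the potential.

**Lemma 3.2** Suppose that the instance is feasible. If all slacks are positive and $\Phi\le\eta$ at the start of an iteration, then the same holds at its end.

Before proving this lemma we record its consequence. The initial slacks are positive, and the initial potential is $(m+1)/(\eta T)\le\eta$. By induction the slacks are positive after every iteration, so Lemma 3.1 applies.

**Theorem 3.3** On a feasible instance, Algorithm 1 produces an $(\epsilon,0)$-approximation in $T=O(\epsilon^{-2}m)$ iterations.

*Proof of Lemma 3.2:* Let $x_r$ denote the slacks just after Step 1, so that $x_r>1$, and write $g_r=L_r(g)$. We show that Step 1 lowers $\Phi$ by at least $Q$, and that Step 4 keeps the slacks positive and raises $\Phi$ by at most $Q$.

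The decrease in Step 1 is

$$
\sum_r\left(\frac1{x_r-1}-\frac1{x_r}\right)=\sum_r\frac1{x_r(x_r-1)}\ \ge\ Q. \tag{2}
$$

In particular $\sum_r 1/x_r\le\eta$, and so $\sum_r p_r\le 1+\eta$ by (1).

Next we compare $g$ with $f^*$. By the definition of $\ell$, every flow $h$ satisfies $\sum_r p_rL_r(h)=\sum_e \ell(e)h(e)$. Each $f_i^*$ decomposes into cycles and $s_i$–$t_i$ paths, the paths having total value $d_i$. So the shortest path in Step 3 exists, and none of these paths is shorter than it. Since all loads of $f^*$ are at most $1$,

$$
\sum_r p_rg_r\ \le\ (1-\eta)\sum_r p_rL_r(f^*)\ \le\ (1-\eta)(1+\eta)\ \le\ 1. \tag{3}
$$

The terms on the left are nonnegative, so $p_rg_r\le 1$ for each $r$. Together with (1), this gives

$$
p_r(x_r-g_r)\ \ge\ p_rx_r-1\ =\ \frac1{Qx_r}. \tag{4}
$$

Thus the new slacks $x_r-g_r$ are positive. By (4) and then (3), the increase of $\Phi$ in Step 4 is

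$$
\sum_r\left(\frac1{x_r-g_r}-\frac1{x_r}\right)=\sum_r\frac{g_r}{x_r(x_r-g_r)}\ \le\ Q\sum_r p_rg_r\ \le\ Q.
$$

By (2), the iteration as a whole does not increase $\Phi$. ∎

Feasibility was used only for the existence of the paths and for the inequality $\sum_r p_rg_r\le 1$, and the algorithm can test both. On an arbitrary instance it can therefore either return an $(\epsilon,0)$-approximation or report correctly that the instance is infeasible. The proof also applies unchanged to undirected graphs, if $f(e)$ counts the flow on $e$ in both directions.

## 4 Bounding The Running Time

Step 3 consists of $k$ shortest path computations with positive lengths. Dijkstra's algorithm [5] performs one such computation in $n$ rounds. Each round selects the minimum of at most $n$ labels and relaxes at most $n$ edges, so plain arrays give $O(n^2)$ time per commodity. The rest of an iteration takes $O(km)=O(kn^2)$ time. Multiplying by the number of iterations in Theorem 3.3 gives the main result, which implies Theorem 5.5 of [11].

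**Theorem 4.1** Given a feasible instance with nonnegative costs, no parallel edges and budget $B$, and given $0<\epsilon\le1$, an $(\epsilon,0)$-approximation can be computed deterministically in $O(\epsilon^{-2}kmn^2)$ time. In particular, for every $0<\delta\le1$, an $(\epsilon,\delta)$-approximation can be computed in $O(\epsilon^{-3}\delta^{-3}kmn^2)$ time.

For the parallel bound, assign $n$ processors to each commodity and run the $k$ shortest path computations simultaneously. A round of Dijkstra's algorithm then takes $O(\log n)$ time, so all the paths are found and traced in $O(n\log n)$ time. The sums $g(e)=\sum_i g_i(e)$ are formed for $n$ edges at a time, in at most $n$ batches of $O(1+\log k)$ time each. What remains is $O(1)$ operations per edge and commodity, and two sums of at most $m+1$ terms, namely $Q$ and $L_0(g)$. This takes $O(m/n+\log n)=O(n)$ time. An iteration therefore takes $O(n\log(kn))$ time.

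**Theorem 4.2** Under the assumptions of Theorem 4.1, an $(\epsilon,0)$-approximation can be computed deterministically in $O(\epsilon^{-2}mn\log(kn))$ time on a concurrent-read PRAM with $kn$ processors.

Since [11] assumes $m\ge n$, this is within both the time bound and the $km$ processors used there.

## References

[1] B. Awerbuch and T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. In *Proc. 26th Annual ACM Symposium on Theory of Computing*, 1994.

[2] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012. arXiv:0808.0163.

[3] D. Bienstock and O. Raskina. Asymptotic analysis of the flow deviation method for the maximum concurrent flow problem. *Math. Programming*, 91:479–492, 2002.

[4] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1), 2016. arXiv:1107.0088.

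[5] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numer. Math.*, 1:269–271, 1959.

[6] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.*, 13:505–520, 2000.

[7] L. Fratta, M. Gerla, and L. Kleinrock. The flow deviation method: an approach to store-and-forward communication network design. *Networks*, 3:97–133, 1973.

[8] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 37:630–652, 2007.

[9] M. D. Grigoriadis and L. G. Khachiyan. Approximate minimum-cost multicommodity flows in $\tilde O(\epsilon^{-2}KNM)$ time. *Math. Programming*, 75:477–482, 1996.

[10] M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Math. of Oper. Res.*, 21:321–340, 1996.

[11] A. Kamath, O. Palmon, and S. Plotkin. Fast approximation algorithm for minimum cost multicommodity flow. Preliminary version in *Proc. 6th ACM-SIAM Symposium on Discrete Algorithms*, 1995. Theorem numbers refer to the full version.

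[12] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

[13] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. of Oper. Res.*, 20:257–301, 1995.

[14] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190:83–91, 2012.

[15] N. E. Young. Randomized rounding without solving the linear program. In *Proc. 6th ACM-SIAM Symposium on Discrete Algorithms*, 1995.

[16] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *Proc. 42nd IEEE Annual Symposium on Foundations of Computer Science*, 2001. arXiv:cs/0205039.
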